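\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\indent\it Proof:\ }}{\hfill $\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}

\begin{document}

\title{Timeliness of Information in Exponential Tandem Queues:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A status update that needs processing passes through a transmission queue and a computation queue before it can be used. For Poisson task generation and two stable first-come first-served queues with infinite buffers and independent exponential service times, the average age of such updates has a known closed form. In this paper, we prove this formula from one elementary fact: the minimum of two independent exponential variables is independent of their difference. The cross moment that couples the two queues splits into three terms, and this fact evaluates each of them without integration. Under the same assumptions, we recover the process-related timeliness formula of Qin \emph{et al.} for a Gauss-Markov source. We also obtain the steady-state average age when several independent devices share one stable exponential computation queue. An example shows that the expression of Qin \emph{et al.} for this last model is not exact.
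\end{abstract}

\section{Introduction}
\label{sec:intro}

In networked control, a device often cannot interpret its own measurements. It sends them to a server, and the status information becomes available only after the server has processed them. The freshness of this information depends on how often tasks are generated, how fast they are transmitted, and how fast they are executed. Qin \emph{et al.} \cite{qin} model the two stages as queues in tandem, and call the resulting average age the \emph{timeliness of information} (ToI). Their main result, on which their offloading design rests, is a closed form for ToI in the M/M/1--M/M/1 tandem \cite[Prop.~1]{qin}.

The difficulty lies in one quantity, the expected product of the generation interval of a task and its waiting time in the \emph{second} queue. The two variables are linked through the first queue, and their joint law is awkward. In this paper, we show that the joint law is not needed. The generation interval is a signed sum of three exponential variables, and the product of each with the waiting time has an immediate expectation.

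\subsection{Related Works}

\emph{1) AoI for Tandem Queues:}
The average age of information (AoI) of a single M/M/1 queue is derived in \cite{kaul}. The formula for two queues goes back to Kam, Molnar and Kompella \cite{kam}, whose argument uses a chain of conditionings; see the account in \cite[Sec.~4.3]{miguelez}. The same tandem is analyzed in the appendix of \cite{acp}, and its peak age distribution is obtained in \cite{chiariotti}. Miguelez \emph{et al.} \cite{miguelez} rederive the formula from the single-queue result and a correction term, whose evaluation is a separate lemma proved in an appendix.

Our detailed comparison is with \cite{qin}. The proof there separates an idle from a busy transmitter, obtains a piecewise conditional density of the inter-departure time by convolution, and evaluates a triple integral. Its process-related formula takes four further cases and two further lemmas. The proofs below use none of these steps.

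\emph{2) Exponential Queues:}
Our tools are classical. The independence of the minimum and the difference is a well-known property of exponential variables \cite{crawford}. The steady-state facts that we need are due to Burke \cite{burke} and Reich \cite{reich}. We reprove them in a few lines by exchanging a minimum for a service time, an argument familiar from last-passage percolation \cite{bcs}. Our contribution is to use the same minimum to split the cross moment.

\emph{3) AoI for Shared Servers:}
The multi-source M/M/1 formula of \cite{yateskaul} is corrected in \cite{moltafet,kaulyates}. Inoue and Takine \cite{inouetakine} solve the multi-source M/GI/1 queue using the transient workload. We borrow their approach for the shared server, and add the transmission queue in front of it.

\subsection{Contributions}
All results assume Poisson task generation, independent exponential service times, and stable first-come first-served (FCFS) queues with infinite buffers.
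\begin{itemize}
\item We give a short, self-contained proof of the ToI formula \cite[Prop.~1]{qin}, for all stable rates. It consists of one elementary lemma and the identity \eqref{eq:key}.
\item We derive the process-related formula \cite[Prop.~2]{qin} from the same identity, with no case analysis.
\item We derive the steady-state ToI when independent devices share the computation queue. This corrects \cite[Prop.~3]{qin}. It is the only place where we quote a transient queueing formula.
\end{itemize}
The zero-wait policy and the resource allocation problem of \cite{qin} are not treated here.

Sec.~\ref{sec:system} describes the system, and Sec.~\ref{sec:framework} defines the metrics. Sec.~\ref{sec:edge} contains the main proof and its process-related counterpart. Sec.~\ref{sec:fog} treats the shared server, and Sec.~\ref{sec:conclusion} concludes.

\section{System Architecture}
\label{sec:system}

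Write $\Exp(r)$ for the exponential law with rate $r$, and $x^+=\max(x,0)$. A device generates task $n$ at a time $X_n\sim\Exp(\lambda)$ after task $n-1$. The task needs a transmission time $S_{n,t}\sim\Exp(\mu_t)$ and then a computation time $S_{n,c}\sim\Exp(\mu_c)$. All these variables are independent. Each stage has one nonpreemptive FCFS server and an infinite buffer. Denote the sojourn times of task $n$ at the two stages by $T_{n,t}$ and $T_{n,c}$, and let $T_n=T_{n,t}+T_{n,c}$.

We fix $n$, drop it from the notation, and write
\[
A=T_{n-1,t},\qquad B=T_{n-1,c}
\]
for the sojourn times of the preceding task. Task $n-1$ leaves the transmitter at a time $A$ after its generation. Hence task $n$ waits there for a time $W_t$, the transmitter idles between the two tasks for a time $I$, and the tasks reach the second stage a time $D$ apart, where
\begin{equation}\label{eq:first}
W_t=(A-X)^+,\qquad I=(X-A)^+,\qquad D=I+S_t .
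\end{equation}

At the \emph{edge tier}, the device has its own computation server. Its waiting time there is
\begin{equation}\label{eq:second}
W_c=(B-D)^+ .
\end{equation}
At the \emph{fog tier}, the server is shared, and \eqref{eq:second} is modified as described in Sec.~\ref{sec:fog}. In both cases, $T_{n,t}=W_t+S_t$ and $T_{n,c}=W_c+S_c$.

\section{Timeliness of Information Framework}
\label{sec:framework}

The age $\Delta(t)$ is the time since the generation of the most recently executed task of the device. We use the two metrics of \cite{qin}.

\subsubsection{Timeliness of Information}
The time average of $\Delta(t)$ is given by the usual area formula \cite{kaul},
\begin{equation}\label{eq:age}
\bar\Delta=\lambda\Big(\E[XT]+\tfrac12\E[X^2]\Big).
\end{equation}

\subsubsection{Process-related Timeliness of Information}
For a Gauss-Markov source, the mean squared estimation error at age $\Delta(t)$ is $\sigma^2(1-e^{-\kappa\Delta(t)})$, where $\sigma^2$ is the variance and $\kappa>0$. Its time average is
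\begin{equation}\label{eq:value}
\bar V=\sigma^2-\frac{\sigma^2\lambda}{\kappa}\Big(\E[e^{-\kappa T}]-\E[e^{-\kappa(X+T)}]\Big).
\end{equation}

The expectations are taken in steady state. Formulas \eqref{eq:age} and \eqref{eq:value} are standard \cite{kaul,inoue}, and are also the starting point of \cite{qin}. Appendix~\ref{app:avg} recalls their justification at the edge tier, including the uniqueness of the steady state.

\section{Timeliness of Information at Edge Tier}
\label{sec:edge}

Throughout this section,
\[
a=\mu_t-\lambda>0,\qquad b=\mu_c-\lambda>0 .
\]

\subsection{Timeliness of Information Analysis}

\begin{proposition}\label{prop:main}
In the M/M/1--M/M/1 tandem with $0<\lambda<\min(\mu_t,\mu_c)$,\footnote{The statement of \cite[Prop.~1]{qin} has $\mu_c+\mu_c-\lambda$ in the last denominator. This is a misprint, as Eq.~(18) of that paper shows.}
\begin{equation}\label{eq:main}
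\bar\Delta=\frac1\lambda+\frac1{\mu_t}+\frac1{\mu_c}
+\frac{\lambda^2}{\mu_t^2(\mu_t-\lambda)}
+\frac{\lambda^2}{\mu_c^2(\mu_c-\lambda)}
+\frac{\lambda^2}{\mu_t\mu_c(\mu_t+\mu_c-\lambda)} .
\end{equation}
\end{proposition}

\begin{proof}
Since $S_t$ and $S_c$ are independent of $X$, \eqref{eq:age} reads
\begin{equation}\label{eq:split}
\bar\Delta=\frac1\lambda+\frac1{\mu_t}+\frac1{\mu_c}+\lambda\E[XW_t]+\lambda\E[XW_c].
\end{equation}
Each step below applies the following fact.

\begin{lemma}\label{lem:min}
Let $U_1\sim\Exp(r_1)$, $U_2\sim\Exp(r_2)$ and a random vector $R$ be independent.
\begin{itemize}
\item[(i)] $\min(U_1,U_2)$ is $\Exp(r_1+r_2)$, and is independent of $(U_1-U_2,R)$.
\item[(ii)] If $Y\ge0$ is a function of $(U_1-U_2,R)$ that vanishes when $U_1\le U_2$, then $\E[U_2Y]=\E[Y]/(r_1+r_2)$.
\end{itemize}
\end{lemma}

\begin{proof}
The density of $(\min(U_1,U_2),\,U_1-U_2)$ at $(m,z)\in(0,\infty)\times\mathbb R$ is
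\begin{equation}\label{eq:density}
r_1r_2\,e^{-(r_1+r_2)m}\,e^{-r_1z^+-r_2(-z)^+},
\end{equation}
which factorizes. This gives (i). Part (ii) follows because $U_2Y=\min(U_1,U_2)\,Y$.
\end{proof}

\subsubsection{Steady state}
We claim that in steady state $A\sim\Exp(a)$ and $B\sim\Exp(b)$ are independent. It suffices to check that this law passes from task $n-1$ to task $n$. Assume it for task $n-1$, and put
\[
M=\min(A,X).
\]
By Lemma~\ref{lem:min}(i), $M$ is $\Exp(\mu_t)$ and independent of $A-X$. The same is true of $S_t$. Hence
\begin{equation}\label{eq:swap}
(T_{n,t},D)=(W_t+S_t,\;I+S_t)\overset{d}{=}(W_t+M,\;I+M)=(A,X).
\end{equation}
Thus $T_{n,t}\sim\Exp(a)$, $D\sim\Exp(\lambda)$, $B$ and $S_c$ are independent. The same argument with $(B,D,S_c)$ in place of $(A,X,S_t)$ gives $T_{n,c}\sim\Exp(b)$. As a function of $(B,D,S_c)$, it is independent of $T_{n,t}$. This proves the claim. In particular,
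\[
\E[W_t]=\frac1a-\frac1{\mu_t}=\frac{\lambda}{\mu_ta},\qquad
\E[W_c]=\frac1b-\frac1{\mu_c}=\frac{\lambda}{\mu_cb}.
\]

\subsubsection{Calculation of $\E[XW_t]$}
Lemma~\ref{lem:min}(ii) for the pair $(A,X)$ gives
\begin{equation}\label{eq:XWt}
\E[XW_t]=\frac{\E[W_t]}{\mu_t}=\frac{\lambda}{\mu_t^2a}.
\end{equation}

\subsubsection{Calculation of $\E[XW_c]$}
Since $X=M+I$ and $D=I+S_t$, we have
\begin{equation}\label{eq:key}
X=D+M-S_t .
\end{equation}
We pair each term with a suitable way of writing $W_c$:
\begin{align*}
W_c&=(B-D)^+ &&\Longrightarrow& \E[DW_c]&=\E[W_c]/\mu_c,\\
W_c&=\big(B-S_t-(X-A)^+\big)^+ &&\Longrightarrow& \E[MW_c]&=\E[W_c]/\mu_t,\\
W_c&=\big((B-S_t)-I\big)^+ &&\Longrightarrow& \E[S_tW_c]&=\E[W_c]/(\mu_t+b).
\end{align*}
The first line is Lemma~\ref{lem:min}(ii) for the pair $(B,D)$. The second is Lemma~\ref{lem:min}(i) for $(A,X)$, with $R=(B,S_t)$. The third is Lemma~\ref{lem:min}(ii) for $(B,S_t)$, with $R=I$. Therefore
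\begin{equation}\label{eq:XWc}
\E[XW_c]=\frac{\lambda}{\mu_cb}\Big(\frac1{\mu_c}+\frac1{\mu_t}-\frac1{\mu_t+b}\Big)
=\frac{\lambda}{\mu_c^2b}+\frac{\lambda}{\mu_t\mu_c(\mu_t+b)} .
\end{equation}
Substituting \eqref{eq:XWt} and \eqref{eq:XWc} into \eqref{eq:split} gives \eqref{eq:main}.
\end{proof}

The proof also explains the last term of \eqref{eq:main}, the only one that involves both servers. It equals $\lambda\E[(M-S_t)W_c]$. The variables $M$ and $S_t$ have the same law, but $M$ is independent of $W_c$, whereas a long transmission shortens the wait at the second stage.

\subsection{Process-related Timeliness of Information Analysis}

\begin{proposition}\label{prop:value}
Under the assumptions of Proposition~\ref{prop:main}, for every $\kappa>0$,
\begin{equation}\label{eq:V}
\bar V=\sigma^2-\frac{\sigma^2\lambda ab}{\kappa(\kappa+a)(\kappa+b)}
+\frac{\sigma^2\lambda^2\mu_t\mu_c}{(\kappa+\mu_t)(\kappa+\mu_c)}\,K,
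\end{equation}
where
\begin{equation}\label{eq:K}
K=\frac{a}{\kappa(\kappa+\mu_t)}\Big(\frac1{\kappa+a}+\frac1{\kappa+\lambda}\Big)
-\frac{a}{(\kappa+b)(\kappa+\mu_t+b)}\Big(\frac1{\kappa+a}+\frac1{\kappa+\mu_c}\Big).
\end{equation}
\end{proposition}

Appendix~\ref{app:equiv} checks that this is the expression in \cite[Prop.~2]{qin}.

\begin{proof}
The steady-state law gives $\E[e^{-\kappa T}]=ab/((\kappa+a)(\kappa+b))$. By \eqref{eq:key},
\[
X+T=M+S_c+(W_t+D+W_c).
\]
The term in parentheses is a function of $(A-X,B,S_t)$, so the three summands are independent by Lemma~\ref{lem:min}(i). Since $B\sim\Exp(b)$ is independent of $(W_t,D)$,
\[
\E[e^{-\kappa W_c}\mid W_t,D]=1-\frac{\kappa}{\kappa+b}\,e^{-bD}.
\]
Writing $G(s)=\E[e^{-\kappa W_t-sD}]$, we obtain
\[
\E[e^{-\kappa(X+T)}]=\frac{\mu_t\mu_c}{(\kappa+\mu_t)(\kappa+\mu_c)}
\Big[G(\kappa)-\frac{\kappa}{\kappa+b}\,G(\kappa+b)\Big].
\]
By \eqref{eq:density}, $A-X$ has density $(a\lambda/\mu_t)\,e^{-az^+-\lambda(-z)^+}$. Hence \eqref{eq:first} gives
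\[
G(s)=\frac{a\lambda}{s+\mu_t}\Big(\frac1{\kappa+a}+\frac1{s+\lambda}\Big).
\]
The square bracket therefore equals $\kappa\lambda K$, and \eqref{eq:value} yields \eqref{eq:V}.
\end{proof}

\section{Timeliness of Information at Fog Tier}
\label{sec:fog}

We now let finitely many independent devices share one FCFS computation server. Each device has its own stable M/M/1 transmission queue, and all computation times are independent and $\Exp(\mu_c)$. The device of interest has rates $\lambda$ and $\mu_t$, and the other devices generate tasks at total rate $\gamma\ge0$. In \cite{qin}, these three rates are called $\lambda_i$, $\mu_{i,t}$ and $\lambda_{-i}$. In this section,
\[
a=\mu_t-\lambda>0,\qquad b=\mu_c-\lambda-\gamma>0 .
\]
For $\theta>0$, let $\psi_\theta$ be the positive root of
\begin{equation}\label{eq:psi}
\psi^2+(\mu_c-\gamma-\theta)\psi-\theta\mu_c=0 .
\end{equation}

\subsection{Timeliness of Information Analysis}

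\begin{proposition}\label{prop:fog}
In this model, the steady-state ToI \eqref{eq:age} of the device is
\begin{equation}\label{eq:fog}
\bar\Delta=\frac1\lambda+\frac1{\mu_t}+\frac{\lambda^2}{\mu_t^2a}
+\frac1b-\frac{\lambda}{(\psi_\lambda+b)^2}
+\frac{\lambda^2}{\mu_ta}\Big[\frac1{\mu_c}-\frac{\mu_c-\gamma}{\mu_t\mu_c}
+\frac{b}{\psi_{\mu_t}(\psi_{\mu_t}+b)}\Big].
\end{equation}
\end{proposition}

\begin{proof}
Equations \eqref{eq:split} and \eqref{eq:XWt} still hold, so only $\E[XW_c]$ is needed.

\subsubsection{Steady state}
Iterating \eqref{eq:swap} shows that the inter-departure times of the transmitter are i.i.d.\ $\Exp(\lambda)$, and that those up to task $n-1$ are independent of $A$. This is Burke's theorem \cite{burke}. It applies to every device, so the other tasks reach the server as an independent Poisson stream of rate $\gamma$. The server is thus an M/M/1 queue with arrival rate $\lambda+\gamma$, and $B\sim\Exp(b)$.

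Take as time origin the arrival of task $n-1$ at the server. Let $Z(y)$ be the workload at time $y$ if no further task of our device is admitted. Then $Z$ is the workload of an M/M/1 queue with arrival rate $\gamma$, started from $Z(0)=B$, and $W_c=Z(D)$. The process $Z$ is determined by the inter-departure times up to task $n-1$, the other stream, and the computation times. It is therefore independent of $(A,X,S_t)$. With $w(y)=\E[Z(y)]\le 1/b+\gamma y/\mu_c$, we have $\E[XW_c]=\E[Xw(D)]$.

\subsubsection{Reduction to the edge tier}
Fix $s>0$, and consider an edge server of rate $\lambda+s$. Its waiting time has conditional mean $e^{-sD}/s$ given $(X,D)$. So \eqref{eq:XWc}, applied to that server, states that
\[
\E[Xe^{-sD}]=\frac{\lambda}{(\lambda+s)^2}+\frac{\lambda s}{\mu_t(\lambda+s)(\mu_t+s)}
=\frac{\lambda}{(\lambda+s)^2}+\frac{\lambda}{\mu_ta}\Big(\frac{\mu_t}{\mu_t+s}-\frac{\lambda}{\lambda+s}\Big).
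\]
By uniqueness of Laplace transforms, the finite measure $\E[X;\,D\in dy]$ has density
\[
\lambda ye^{-\lambda y}+\frac{\lambda}{\mu_ta}\big(\mu_te^{-\mu_ty}-\lambda e^{-\lambda y}\big).
\]
Integrating $w$ against it, and writing $h(\theta)=\int_0^\infty\theta e^{-\theta y}w(y)\,dy$, gives
\begin{equation}\label{eq:red}
\lambda\E[XW_c]=h(\lambda)-\lambda h'(\lambda)+\frac{\lambda^2}{\mu_ta}\big(h(\mu_t)-h(\lambda)\big).
\end{equation}

\subsubsection{Calculation of $h$}
Let $\phi(s)=s-\gamma s/(\mu_c+s)$, so that $\phi(\psi_\theta)=\theta$. The classical transform of the transient workload (\cite[p.~83]{takagi}; see also \cite[proof of Lemma~2]{inouetakine}) states that, for $0\le s<\psi_\theta$,
\[
\int_0^\infty e^{-\theta y}\,\E[e^{-sZ(y)}\mid Z(0)=x]\,dy
=\frac{e^{-sx}-(s/\psi_\theta)\,e^{-\psi_\theta x}}{\theta-\phi(s)} .
\]
Differentiating at $s=0$ and averaging over $x=B$, we get
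\[
h(\theta)=\frac1b-\frac{\mu_c-\gamma}{\mu_c\theta}+\frac{b}{\psi_\theta(\psi_\theta+b)} .
\]
By \eqref{eq:psi}, $\psi_\theta(\psi_\theta+b)=\theta\mu_c+(\theta-\lambda)\psi_\theta$. Hence
\[
h(\lambda)=\frac1b-\frac1{\mu_c},\qquad
h'(\lambda)=\frac{\lambda\mu_c-b\psi_\lambda}{(\lambda\mu_c)^2}=\frac1{(\psi_\lambda+b)^2}.
\]
Substituting into \eqref{eq:red} and then \eqref{eq:split} gives \eqref{eq:fog}.
\end{proof}

\subsection{Numerical Example and Analysis}

When $\gamma=0$, we have $\psi_\theta=\theta$, and \eqref{eq:fog} reduces to \eqref{eq:main}.

For an example with sharing, take $\lambda=1$, $\gamma=4$, $\mu_t=4$ and $\mu_c=6$. Then $\psi_\lambda=2$ and $\psi_{\mu_t}=6$, so
\[
\bar\Delta=\frac{1093}{504}\approx2.169 .
\]
The expression in \cite[Prop.~3]{qin} gives $2539/1200\approx2.116$, and is therefore not exact. Its derivation treats $X$ and $W_c$ as uncorrelated given that task $n-1$ has already left the server, which need not hold.

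As an independent check, let $\mu_t\to\infty$ in this example, so that the transmission stage disappears. Then \eqref{eq:fog} tends to $17/9$, the value given by the exact single-queue formula \cite[Cor.~1]{inouetakine}. The expression in \cite{qin} tends to $11/6$.

\section{Conclusion}
\label{sec:conclusion}

We proved the average age formula for the stable M/M/1--M/M/1 tandem by writing the generation interval as $X=D+M-S_t$ and applying one property of exponential variables to each term. The same identity gave the process-related formula. Combined with the classical workload transform, the result also gave the exact steady-state average age for a shared exponential server.

\appendices

\section{Steady State and Time Averages}
\label{app:avg}

At the edge tier, $(T_{n,t},T_{n,c})$ is a Markov chain driven by i.i.d.\ inputs. From every state, the event $X_n>T_{n-1}$ has positive probability. On this event, task $n$ finds the system empty, and the next state is $(S_{n,t},S_{n,c})$. Every invariant law therefore dominates a positive multiple of the law of $(S_t,S_c)$. Distinct ergodic invariant laws are mutually singular, so the invariant law found in Sec.~\ref{sec:edge} is unique. The stationary chain, together with its inputs, is then ergodic.

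Between the completions of tasks $n-1$ and $n$, the age grows at unit rate from $T_{n-1}$ to $X_n+T_n$. Let $f(x)$ be $x$ or $e^{-\kappa x}$, with antiderivative $F$. The integral of $f(\Delta(t))$ over this interval is $F(X_n+T_n)-F(T_{n-1})$. The $N$th completion time is asymptotic to $N/\lambda$. By the ergodic theorem, the time average of $f(\Delta(t))$ is almost surely
\[
\lambda\,\E[F(X+T)-F(T)].
\]
This gives \eqref{eq:age} and \eqref{eq:value}. Conditioning on the event $X_1>T_0$, which has positive probability, shows that a system started empty has the same limits.

\section{Equivalent Form of Proposition~\ref{prop:value}}
\label{app:equiv}

Put $\alpha=\kappa+a$, $\beta=\kappa+b$ and $C=\kappa+\mu_t+b$. The formula in \cite[Prop.~2]{qin} is \eqref{eq:V} with $K$ replaced by
\[
K'=\frac1{\kappa(\kappa+\lambda)}-\frac1{\alpha\beta}+\frac{\lambda}{\alpha\beta C}
-\frac{b}{\alpha(\kappa+\mu_t)C}-\frac{a}{\beta(\kappa+\mu_c)C}.
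\]
Since $C-\lambda=\beta+a$, the second and third terms sum to $-1/(\alpha C)-a/(\alpha\beta C)$. Adding $-1/(\alpha C)$ to the fourth term gives $-1/(\alpha(\kappa+\mu_t))$. Thus
\[
K'=\Big[\frac1{\kappa(\kappa+\lambda)}-\frac1{\alpha(\kappa+\mu_t)}\Big]
-\frac{a}{\beta C}\Big(\frac1\alpha+\frac1{\kappa+\mu_c}\Big).
\]
Finally, $\alpha(\kappa+\mu_t)-\kappa(\kappa+\lambda)=a(\alpha+\kappa+\lambda)$, so the square bracket equals the first term of \eqref{eq:K}. Hence $K'=K$.

\begin{thebibliography}{99}

\bibitem{qin} X.~Qin, Y.~Li, X.~Song, N.~Ma, C.~Huang, and P.~Zhang, ``Timeliness of information for computation-intensive status updates in task-oriented communications,'' arXiv:2209.13259, 2022.

\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.

\bibitem{kam} C.~Kam, J.~P. Molnar, and S.~Kompella, ``Age of information for queues in tandem,'' in \emph{Proc. IEEE MILCOM}, 2018.

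\bibitem{miguelez} F.~Miguelez, U.~Ayesta, J.~Doncel, and M.~D. Ugarte, ``On the age of information in single-server queues with aged updates,'' arXiv:2506.19648, 2025.

\bibitem{acp} T.~Shreedhar, S.~K. Kaul, and R.~D. Yates, ``ACP+: An age control protocol for the Internet,'' arXiv:2210.12539, 2022.

\bibitem{chiariotti} F.~Chiariotti, O.~Vikhrova, B.~Soret, and P.~Popovski, ``Peak age of information distribution for edge computing with wireless links,'' arXiv:2004.05088, 2020.

\bibitem{crawford} G.~B. Crawford, ``Characterization of geometric and exponential distributions,'' \emph{Ann. Math. Statist.}, vol.~37, 1966.

\bibitem{burke} P.~J. Burke, ``The output of a queuing system,'' \emph{Oper. Res.}, vol.~4, pp.~699--704, 1956.

\bibitem{reich} E.~Reich, ``Waiting times when queues are in tandem,'' \emph{Ann. Math. Statist.}, vol.~28, pp.~768--773, 1957.

\bibitem{bcs} M.~Bal\'azs, E.~Cator, and T.~Sepp\"al\"ainen, ``Cube root fluctuations for the corner growth model associated to the exclusion process,'' \emph{Electron. J. Probab.}, vol.~11, pp.~1094--1132, 2006.

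\bibitem{yateskaul} R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, pp.~1807--1827, 2019.

\bibitem{moltafet} M.~Moltafet, M.~Leinonen, and M.~Codreanu, ``On the age of information in multi-source queueing models,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~8, pp.~5003--5017, 2020.

\bibitem{kaulyates} S.~K. Kaul and R.~D. Yates, ``Timely updates by multiple sources: The M/M/1 queue revisited,'' arXiv:2002.02817, 2020.

\bibitem{inouetakine} Y.~Inoue and T.~Takine, ``Exact analysis of the age of information in the multi-source M/GI/1 queueing system,'' arXiv:2404.05167, 2024.

\bibitem{inoue} Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, pp.~8305--8324, 2019.

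\bibitem{takagi} H.~Takagi, \emph{Queueing Analysis: Vacation and Priority Systems, Part 1}. Amsterdam: Elsevier, 1991.

\end{thebibliography}

\end{document}
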